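# How Comma Selection Gets Over a Cliff: A Short Proof for Two Test Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of two theorems of Jägersküpper and Storch (2006) on $(1,\lambda)$ evolution strategies (ESs) with a fixed mutation strength in $\mathbb R^n$. Both follow from one convex potential function.

We begin with the (1,2) ES using unit isotropic mutations on LINCLIFF, a linear function with a cliff. If the search starts within distance $O(1/\sqrt n)$ of the cliff, then after $t$ steps it has left the local-optimum region forever, except with a probability exponentially small in $t$. The bound is uniform in the dimension and in the height of the cliff.

We then turn to the spherically symmetric function CLIFF, for which the original proof is an outline. With Gaussian mutations of strength $\Theta(1/n)$ and a sufficiently large constant $\lambda$, the distance from the optimum falls from a value in $[1.2,1.3]$ to at most $0.6$ in $O(n)$ steps, with probability at least $1-e^{-n}$ for large $n$.

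## 1 Introduction

A familiar argument for comma selection is that a strategy which discards its parent can walk out of a local optimum. Functions with a cliff put this argument to the test. Jägersküpper (2005) shows that cliffs in $\mathbb R^n$ can trap elitist ESs. Jägersküpper and Storch (2006) supply two positive results for comma selection. Their Theorem 5 says that a (1,2) ES with unit isotropic mutations, started close to the cliff of LINCLIFF, has crossed it for good after $3n^{0.4}$ steps. Their Theorem 6, whose proof is only outlined, bounds the runtime of a $(1,\lambda)$ ES on CLIFF. Both hold *with overwhelming probability* (w.o.p.), that is, with probability $1-e^{-\Omega(n^\varepsilon)}$ for some constant $\varepsilon>0$. We know of no other proof of either result.

The original proof for LINCLIFF follows the individual attempts to escape. It first shows that, without a cliff, the search has a constant chance of never falling behind its start. This takes a partition into growing intervals, truncated mutations, Wald's equation, Hoeffding's bound, and estimates of the density of a mutation's gain. Two more lemmas treat the crossing of the cliff and the approach to it. Finally, the failed attempts are counted and their durations are bounded.

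The present paper examines a single step instead. A convex rescaling of the position has positive drift *everywhere*, including at the cliff, so there are no attempts or phases to keep track of. About the mutations we need only three crude inequalities. This gives the LINCLIFF theorem with a smaller failure probability (Theorem 3) and a complete proof of the CLIFF theorem (Theorem 4).

Both ingredients are known in drift analysis. Gießen and Kötzing (2014) cross a small region of adverse drift with a potential that rewards forward steps far more than it penalizes backward ones. Kötzing et al. (2015) develop this idea into the headwind drift theorem; see also Kötzing (2024, Section 5.7). The passage from drift and exponential moments to a tail bound is due to Hajek (1982). Our contribution is a version of these ideas that fits comma selection at a cliff. We prove it from scratch and use no result of the cited papers.

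## 2 The linear scenario

In each step, the $(1,\lambda)$ ES adds $\lambda$ independent mutation vectors to its search point $\mathbf c^{[t]}$, one for each mutant. A mutant with the smallest function value becomes $\mathbf c^{[t+1]}$, ties being broken arbitrarily. In this section $\lambda=2$ and the mutations are *unit isotropic*, i.e., uniform on the unit sphere. With $\mathrm{SUM}(\mathbf x):=x_1+\dots+x_n$ and $\Delta>0$, the function to be minimized is

$$
\mathrm{LINCLIFF}_n^\Delta(\mathbf x):=\begin{cases}\mathrm{SUM}(\mathbf x)&\text{if }\mathrm{SUM}(\mathbf x)\ge0,\\ \mathrm{SUM}(\mathbf x)+\sqrt n\,\Delta&\text{otherwise.}\end{cases}
$$

The *local-optimum region* is the half-space $H_{\mathrm{SUM}\ge0}$, and the *cliff* is its boundary. A point $\mathbf x$ has distance $|\mathrm{SUM}(\mathbf x)|/\sqrt n$ from the cliff.

Call $X_t:=-4\,\mathrm{SUM}(\mathbf c^{[t]})$ the *position* of the search, so that the local-optimum region corresponds to $X_t\le0$. The factor 4 only fixes a convenient unit. The *gain* of the $i$th mutation $\mathbf m_i$ is $G_i:=-4\,\mathrm{SUM}(\mathbf m_i)$. Writing $W:=\max_i|G_i|$, all we need to know about the gains is that

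$$
\mathbb E[e^W]\le B,\qquad \mathbb P\{\min_iG_i\ge2\}\ge p,\qquad \mathbb E[\max_iG_i]\ge p \tag{1}
$$

for constants $B\ge1$ and $p\in(0,1]$. A comparison with Gaussian moments, given in the appendix, yields such constants.

**Proposition 1.** *For every $n\ge1$, a unit isotropic mutation $\mathbf m$ has $\mathbb E[\mathrm{SUM}(\mathbf m)^2]=1$, and the gains of two independent such mutations satisfy (1) with $B=4e^8$ and $p=(3/32)^2$.*

About selection we need just one observation. If $W<|X_t|$, then all mutants lie on the same side of the cliff. On either side the function value is strictly decreasing in the position. Hence, whatever $\Delta$ is,

$$
X_{t+1}-X_t\in\{G_1,\dots,G_\lambda\},\quad\text{and}\quad X_{t+1}-X_t=\max_iG_i\ \text{ if }W<|X_t|. \tag{2}
$$

The next lemma shows that (1) and (2) force the search to advance at linear speed. Its stopping time will only be needed in Section 3.

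**Lemma 2.** *For all $B\ge1$ and $p\in(0,1]$ there is a $\gamma>0$ with the following property. Let $(X_t)$ be a real-valued process with fixed $X_0$, and let $\tau\le\infty$ be a stopping time. Suppose that for each $t<\tau$ there are random variables $G_1,\dots,G_\lambda$ that satisfy (2) and, conditionally on the history up to time $t$, satisfy (1). Then, for all $t\in\mathbb N_0$ and $y\ge0$,*

$$
\mathbb P\{\tau\ge t\text{ and }X_t\le X_0+y\}\le e^{\,y-\gamma t}.
$$

*Proof.* Condition on the history up to a time $t<\tau$. Put $x:=X_t$, $D:=X_{t+1}-X_t$, and $L:=4B/p$. For every $x$, (1) and (2) give $\mathbb E[D]\ge-\mathbb E[W]\ge-B$ and $\mathbb P\{D\ge2\}\ge p$. If $|x|\ge L$, then

$$
\max_iG_i-D\le2W\cdot\mathbb 1_{\{W\ge L\}}\le 2W^2/L\le2e^W/L,
$$

so that $\mathbb E[D]\ge p-2B/L=p/2$.

Thus the drift can be negative only within $(-L,L)$, and there we bend the scale. Let $K:=2+B/p$ and

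$$
w(u):=K^{\,u-L-1}\quad\text{for }-L\le u\le L+1.
$$

Extend $w$ continuously to $\mathbb R$ by constants on both sides. Then $w$ is non-decreasing, $K^{-2L-1}\le w\le1$, and $w(u+1)=Kw(u)$ for $|u|\le L$. Our potential is $h(v):=\int_0^vw(u)\,du$. In one step it changes by

$$
R:=h(x+D)-h(x)=w(x)\,D+\int_x^{x+D}\bigl(w(u)-w(x)\bigr)\,du.
$$

As $w$ is non-decreasing, the last integral is non-negative for either sign of $D$. If $D\ge2$, the interval $[x+1,x+2]$ alone contributes at least $w(x+1)-w(x)$. Therefore

$$
\mathbb E[R]\ge\begin{cases}w(x)\cdot p/2&\text{if }|x|\ge L,\\ w(x)\cdot\bigl(-B+(K-1)p\bigr)=w(x)\cdot p&\text{if }|x|<L.\end{cases}
$$

In both cases $\mathbb E[R]\ge\delta:=K^{-2L-1}p/2$.

It remains to turn this drift into a tail bound. Since $w\le1$, we have $|R|\le W$. For $\theta:=\delta/(2B)\le1$, the exponential series gives $e^{-\theta R}\le1-\theta R+\theta^2e^W$. With $\gamma:=\delta^2/(4B)$ we obtain

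$$
\mathbb E[e^{-\theta R}]\le1-\theta\delta+\theta^2B=1-\gamma\le e^{-\gamma}.
$$

Now drop the conditioning and let $M_t:=e^{-\theta(h(X_t)-h(X_0))}\cdot\mathbb 1_{\{\tau\ge t\}}$. Then $M_{t+1}=M_t\,e^{-\theta R}$ if $\tau>t$, and $M_{t+1}=0$ otherwise. By induction, $\mathbb E[M_t]\le e^{-\gamma t}$. If $\tau\ge t$ and $X_t\le X_0+y$, then $h(X_t)-h(X_0)\le y$ because $0<w\le1$, and so $M_t\ge e^{-y}$. Markov's inequality finishes the proof. $\square$

The escape from the local-optimum region now follows from a union bound.

**Theorem 3.** *There are absolute constants $C,\gamma>0$ such that the following holds for all $n\ge1$ and $\Delta>0$. If the (1,2) ES with unit isotropic mutations is run on $\mathrm{LINCLIFF}_n^\Delta$ from a point of $H_{\mathrm{SUM}\ge0}$ at distance $d$ from the cliff, then for all $t\in\mathbb N_0$*

$$
\mathbb P\{\mathbf c^{[s]}\in H_{\mathrm{SUM}\ge0}\text{ for some }s\ge t\}\le C\,e^{\,4\sqrt n\,d-\gamma t}.
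$$

*Proof.* By Proposition 1 and (2), Lemma 2 applies with $\tau=\infty$. Choosing $y:=-X_0=4\sqrt n\,d$ gives $\mathbb P\{X_s\le0\}\le e^{y-\gamma s}$. Sum over $s\ge t$ and put $C:=1/(1-e^{-\gamma})$. $\square$

This contains Theorem 5 of Jägersküpper and Storch (2006). They assume $d=O(\bar g)$, where $\bar g:=\mathbb E[\max\{0,-\mathrm{SUM}(\mathbf m)\}]/\sqrt n$ is the quantity they write as $\mathbb E[G^+]$. Since $\mathbb E[\mathrm{SUM}(\mathbf m)^2]=1$, we have $\bar g\le1/\sqrt n$, and hence $\sqrt n\,d=O(1)$. So, independently of $\Delta$, after $3n^{0.4}$ steps the local-optimum region has been left forever with probability $1-e^{-\Omega(n^{0.4})}$. The original proof has error terms $e^{-\Omega(n^{0.1})}$. Their remark that $n^\varepsilon$ steps suffice w.o.p. follows in the same way, and the expected time of the last visit to the region is even $O(1)$.

Our value of $\gamma$ is tiny, and we have not tried to improve it. Exponential decay in $t$ is the best possible, though. With probability at least $4^{-t}$, no mutation in the first $t$ steps has a positive gain.

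## 3 Carrying the proof over to CLIFF and Gaussian mutations

Lemma 2 allows the distribution of the gains to depend on the current search point, so it also copes with a curved cliff. For $\Delta\in(0,0.3]$ let

$$
\mathrm{CLIFF}_n^\Delta(\mathbf x):=\begin{cases}|\mathbf x|+\Delta&\text{if }|\mathbf x|<1-\Delta,\\ |\mathbf x|&\text{otherwise.}\end{cases}
$$

A *Gaussian mutation of strength $\sigma$* is a vector $\sigma\mathbf z$, where $\mathbf z$ has independent standard normal components.

The following is Theorem 6 of Jägersküpper and Storch (2006) with an explicit failure probability. We write their assumption $\sigma=\Theta(|\mathbf c^{[0]}|/n)$ as $a/n\le\sigma\le b/n$.

**Theorem 4.** *Let $0<a\le b$ be constants, and let $\lambda$ be a constant that is large enough in terms of $b$. There are $C'$ and $n_0$, depending only on $a,b,\lambda$, such that the following holds for all $n\ge n_0$ and $\Delta\in(0,0.3]$. If the $(1,\lambda)$ ES with Gaussian mutations of fixed strength $\sigma\in[a/n,b/n]$ is run on $\mathrm{CLIFF}_n^\Delta$ from a point with $|\mathbf c^{[0]}|\in[1.2,1.3]$, then with probability at least $1-e^{-n}$ we have $|\mathbf c^{[t]}|\le0.6$ for some $t\le C'n$.*

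*Proof.* Let $\tau$ be the first $t$ with $|\mathbf c^{[t]}|\le0.6$, and define the position as $X_t:=(1-\Delta-|\mathbf c^{[t]}|)/\sigma$. Condition on the history up to a time $t<\tau$ and write $\mathbf c:=\mathbf c^{[t]}$. The gains are $G_i:=(|\mathbf c|-|\mathbf c+\sigma\mathbf z_i|)/\sigma$. The cliff is again at position 0, and on either side the function value is strictly decreasing in the position. So (2) holds, and we have to check (1).

Let $N_i:=-\langle\mathbf z_i,\mathbf c\rangle/|\mathbf c|$ and $Q_i:=b|\mathbf z_i|^2/n$. Projection onto $\mathbf c$ and the inequality between the arithmetic and geometric means give

$$
|\mathbf c|-\sigma N_i\le|\mathbf c+\sigma\mathbf z_i|\le\frac{|\mathbf c|^2+|\mathbf c+\sigma\mathbf z_i|^2}{2|\mathbf c|}=|\mathbf c|-\sigma N_i+\frac{\sigma^2|\mathbf z_i|^2}{2|\mathbf c|}.
$$

As $2|\mathbf c|>1$ and $\sigma\le b/n$, it follows that

$$
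N_i-Q_i\le G_i\le N_i.
$$

The $N_i$ are independent standard normal variables, and $|\mathbf z_i|^2$ is $\chi^2$-distributed with $n$ degrees of freedom. Thus $Q_i$ has mean $b$ and variance $2b^2/n$, and $\mathbb E[e^{2Q_i}]=(1-4b/n)^{-n/2}\le e^{4b}$ for $n\ge8b$.

Since $\mathbb E[\max_iN_i]\to\infty$ as $\lambda\to\infty$, we have $\mathbb E[\max_iN_i]\ge b+2$ for every $\lambda$ that is large enough in terms of $b$. Let $q:=\mathbb P\{N_1\ge b+3\}$ and $n\ge n_0:=\max\{8b,\,4b^2/q,\,2\lambda^2b^2\}$. The three inequalities in (1) are obtained as follows.

1) By $|G_i|\le|N_i|+Q_i$, the Cauchy–Schwarz inequality, and $\mathbb E[e^{2|N_1|}]\le2e^2$,
$$\mathbb E[e^W]\le\lambda\sqrt{\mathbb E[e^{2|N_1|}]\,\mathbb E[e^{2Q_1}]}\le2\lambda e^{1+2b}=:B.$$

2) By Chebyshev's inequality, $\mathbb P\{G_i\ge2\}\ge q-\mathbb P\{Q_i>b+1\}\ge q-2b^2/n\ge q/2$. The gains are independent, so
$$\mathbb P\{\min_iG_i\ge2\}\ge(q/2)^\lambda=:p.$$

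3) Since $\max_iG_i\ge\max_iN_i-b-\sum_i|Q_i-b|$,
$$\mathbb E[\max_iG_i]\ge2-\lambda b\sqrt{2/n}\ge1\ge p.$$

Hence Lemma 2 applies, with a $\gamma$ that depends only on $b$ and $\lambda$. If $\tau>t$, then $X_t-X_0\le(1.3-0.6)/\sigma\le n/a$. Therefore $\mathbb P\{\tau>t\}\le e^{\,n/a-\gamma t}$, which is at most $e^{-n}$ for $t=\lceil(1+1/a)\,n/\gamma\rceil$. $\square$

As $\lambda$ is constant, the number of function evaluations is $O(n)$ as well. Like the two original theorems, ours concern a fixed mutation strength. Jägersküpper and Storch close with a remark on adaptation by the 1/5-rule, which we do not treat.

## Appendix

**Proof of Proposition 1.** Let $\mathbf z$ be a standard normal vector. Then $\mathbf m:=\mathbf z/|\mathbf z|$ is unit isotropic and independent of $|\mathbf z|$. The variable $Y:=-\mathrm{SUM}(\mathbf m)$ is symmetric, each $G_i$ is distributed as $4Y$, and $N:=Y\cdot|\mathbf z|/\sqrt n=-\mathrm{SUM}(\mathbf z)/\sqrt n$ is standard normal. By independence and Jensen's inequality,

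$$
\mathbb E[N^{2k}]=\mathbb E[Y^{2k}]\cdot\mathbb E\bigl[(|\mathbf z|^2/n)^k\bigr]\ge\mathbb E[Y^{2k}]\qquad(k\in\mathbb N),
$$

with equality for $k=1$. Thus $\mathbb E[Y^2]=1$ and $\mathbb E[Y^4]\le3$. As the odd moments vanish, also $\mathbb E[e^{\pm4Y}]\le\mathbb E[e^{4N}]=e^8$.

1) From $e^W\le\sum_{i=1}^2(e^{G_i}+e^{-G_i})$ we get $\mathbb E[e^W]\le4e^8$.

2) By the Cauchy–Schwarz inequality (this is the Paley–Zygmund argument),
$$3/4\le\mathbb E[Y^2\cdot\mathbb 1_{\{|Y|\ge1/2\}}]\le\sqrt{3\,\mathbb P\{|Y|\ge1/2\}}.$$
By symmetry, $\mathbb P\{G_i\ge2\}=\mathbb P\{G_i\le-2\}\ge3/32$. Hence $\mathbb P\{\min_iG_i\ge2\}\ge(3/32)^2=p$.

3) Since $\max\{G_1,G_2\}=(G_1+G_2+|G_1-G_2|)/2$ and the gains have mean 0,
$$\mathbb E[\max_iG_i]=\mathbb E\bigl[|G_1-G_2|\bigr]/2\ge2\,\mathbb P\{G_1\ge2,\ G_2\le-2\}\ge p.\qquad\square$$
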